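# Trading Iterations for Signals in Asynchronous Crash-Tolerant Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

Technical Report, January 2027

## Abstract

This paper studies how much a group of agents gains from collaboration when it tests a hypothesis over an asynchronous network with crash failures. The scheduler sees the agents' past observations. It may delay messages and crash agents, but it cannot alter data.

For identically informed agents, we determine the number of signals each agent needs, over all protocols and up to universal constant factors. The result holds on complete networks and on spectral expanders, including those of bounded degree. The answer depends on the number of iterations, even though messages may be arbitrarily long. For instance, take symmetric binary signals, constant error probability and a constant fraction of faults. If a lone agent needs $T_1$ signals, then $n$ agents running $R$ iterations each save a factor $\Theta(\min\{n,R,\sqrt{T_1}\})$. We also give a necessary condition and a sufficient condition for directed networks of non-identical agents.

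## 1 Introduction

In distributed hypothesis testing, agents observe noisy private signals and exchange messages in order to identify an unknown state. Non-Bayesian learning rules for this task were introduced in [14], and their convergence rates in reliable networks are well understood [15, 18].

Su and Vaidya [20] posed the problem in asynchronous networks with up to $f$ crashes, where an agent must finish each iteration without hearing from $f$ of its neighbors. They identified conditions on the network and the signals for almost sure learning. Later work treats Byzantine agents in synchronous networks [17, 21]. Most recently, Mallick and Chebolu [16] found the optimal error exponent under authenticated Byzantine communication.

These fault-tolerance results fix the network and let the number of signals grow. They do not say whether $n$ agents can reach a given accuracy with $n$ times fewer signals each. If delays are independent of the signals, as is implicit in the analysis of [20], this is easy on a complete network, where one exchange of likelihood ratios essentially achieves it. The usual strong adversary of distributed computing, however, may look at a message before delaying it. We ask what collaboration is worth against that adversary.

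To illustrate the answer, let each signal be a bit that equals the true state with probability $(1+\varepsilon)/2$, where $\varepsilon\le1/2$. Let $\alpha=f/n$ on a complete network, and $\alpha=f/d$ on a $d$-regular expander. Theorem 3 shows that, with $R$ iterations and error probability $\delta$, the optimal number of signals per agent is

$$
\Theta\left(1+\frac{\log(1/\delta)}{n\varepsilon^2}+\frac{\alpha^2}{R\,\varepsilon^2}+\frac{\alpha}{\varepsilon}\right). \tag{1}
$$

The first two terms are the cost with a reliable fusion center. The third shows that iterations substitute for signals. The fourth shows that, for constant $\alpha$, no number of agents or iterations gives more than a quadratic saving. Theorem 3 covers general signal distributions, and it follows from two bounds that hold for non-identical agents on directed graphs.

The third term has a simple explanation. A message that summarizes $T/R$ signals can be made useless by silencing its sender with probability about $\varepsilon\sqrt{T/R}$. Over $R$ iterations this silences a fraction $\varepsilon\sqrt{TR}$ of the agents, and the scheduler can afford a fraction of order $\alpha$. To match this bound, a protocol must keep delayed agents from accumulating unreported evidence.

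Several ingredients come from earlier work. Clipped tests and least favorable distributions are due to Huber [13]. Vallinayagam, Pensia and Jog [22] develop them for selective deletion of samples, which is the closest centralized problem. Truncated divergences like ours govern private testing [2, 7]. For bounded $R$, the third term of (1) parallels the bound of Qiao and Valiant for corrupted batches [19]. Reporting a sum when it leaves an interval is a known device in decentralized detection [12].

Bounding the number of votes an adversary can hide is the principle behind shared coins [4, 6], and acknowledgments at several scales are used for this purpose in [1]. Lower bounds for coin flipping against fail-stop adversaries appear in [3, 9]. To our knowledge, the trade-off between signals and iterations is new, as is the constant-rate voting schedule for expanders in Section 4.

Section 2 describes the model. Section 3 measures how costly it is to conceal one agent's evidence. Section 4 constructs the communication schedules. Section 5 proves the sufficient and the necessary condition, and Section 6 derives the optimal number of signals.

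## 2 Problem Formulation

**Network Model.** We use the model of [20]. The $n$ agents form a directed graph $G(\mathcal V,\mathcal E)$, and $\mathcal I_i$ is the set of incoming neighbors of agent $i$. Delays are finite but unbounded, and at most $f$ agents crash.

A nonempty set $S\subseteq\mathcal V$ is *closed* if $|\mathcal I_i\setminus S|\le f$ for every $i\in S$. The members of a closed set can proceed without hearing from anyone else. Let $\gamma$ be the smallest size of a closed set. The topological condition of [20] can be stated as follows.

**Condition 1:** Any two closed sets intersect.

In a complete graph, the closed sets are those of size at least $n-f$, and Condition 1 reads $n>2f$.

**Observation Model.** There are two hypotheses, $\theta_0$ and $\theta_1$. The signals of agent $i$ take values in a finite set $\mathcal S_i$, with law $p_i$ under $\theta_0$ and $q_i$ under $\theta_1$. Both laws have full support, and all signals are independent given the hypothesis. We assume $\mathrm{TV}(p_i,q_i)\le 1/2$, which excludes nearly conclusive single signals.

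**Protocols.** A *$(T,R)$-protocol* has $R$ iterations, and each agent observes at most $T$ signals in total. In iteration $t$, agent $i$ performs three steps.

1. *Observe Step:* Draw zero or more signals, one at a time, stopping by any rule.
2. *Transmit Step:* Send arbitrary messages, tagged with $t$, on the outgoing edges.
3. *Receive Step:* Wait for iteration-$t$ messages from $\max\{|\mathcal I_i|-f,0\}$ incoming neighbors. These neighbors form the set $\mathcal R_i[t]$. Other iteration-$t$ messages are discarded.

After iteration $R$, the agent outputs a hypothesis. Agents may use randomness and unlimited memory, and they know the graph and all signal laws.

**Scheduler.** The scheduler orders the steps, delivers the messages and chooses the crashes. It may be randomized and may depend on the true hypothesis. It sees the entire past, but not signals that have yet to be drawn.

A protocol has *error at most $\delta$* if, under each hypothesis and each scheduler, the probability that some agent outputs the wrong hypothesis is at most $\delta$. Throughout,

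$$0<\delta\le 1/8,\qquad L\triangleq\log(1/\delta),$$

and logarithms are natural unless a base is shown.

For upper bounds it suffices to consider crash-free executions. A scheduler can suspend an agent instead of crashing it, and resume it after the others have finished. Doing so only enlarges the error event.

## 3 Resistance of an Agent

Fix an agent and drop its index. Put

$$\nu=\frac{p+q}{2},\qquad u=\frac{q-p}{q+p}.$$

Then $p=\nu(1-u)$, $q=\nu(1+u)$ and $\mathbb E_\nu u=0$. Also $\mathrm{TV}(p,q)=\mathbb E_\nu|u|$, and the squared Hellinger distance is

$$H^2\triangleq1-\sum\sqrt{pq}=\mathbb E_\nu\big[1-\sqrt{1-u^2}\big].$$

For $\lambda>0$, define

$$
g(\lambda)\triangleq\mathbb E_\nu\min\{u^2/\lambda,\ |u|\}. \tag{2}
$$

The function $g$ is continuous and nonincreasing. It satisfies

$$g(a\lambda)\ge g(\lambda)/a\quad\text{for }a\ge1, \tag{3}$$

$$\lambda g(\lambda)\le 2H^2\ \text{ for all }\lambda,\qquad H^2\le 2\lambda g(\lambda)\ \text{ for }\lambda\ge 1/2, \tag{4}$$

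$$\mathrm{TV}-\lambda/4\le g(\lambda)\le \mathrm{TV},\qquad H^2\le \mathrm{TV}. \tag{5}$$

These follow from the pointwise bounds $u^2/2\le1-\sqrt{1-u^2}\le u^2\le|u|$ and $u^2/\lambda\ge|u|-\lambda/4$.

**Definition 1.** For $\omega>0$, the *resistance* of agent $i$ is

$$
r_i(T,R,\omega)\triangleq\max_{\lambda\ge\omega}\ \min\{Tg_i(\lambda),\ R\lambda,\ R\}.
$$

Informally, a small $r_i$ is the probability with which the scheduler must silence agent $i$ to conceal its evidence. The next two lemmas describe $g$ from the protocol's side and from the scheduler's side.

**Lemma 1.** *For each $\lambda>0$ there is a score $Y:\mathcal S\to\mathbb R$ such that*

$$|Y|\le 2\min\{1,1/\lambda\},\qquad \mathbb E_qY=-\mathbb E_pY=g(\lambda),\qquad \mathbb E_pY^2,\ \mathbb E_qY^2\le 2g(\lambda)/\lambda .$$

*Proof.* Let $\phi$ be $u/\lambda$ clipped to $[-1,1]$, and let $Y=\phi-\mathbb E_\nu\phi$. Then $|\phi|\le\min\{1,1/\lambda\}$ and $\mathbb E_qY=-\mathbb E_pY=\mathbb E_\nu[u\phi]=g(\lambda)$. Since $p,q\le2\nu$, both second moments are at most $2\mathbb E_\nu\phi^2\le 2\mathbb E_\nu[u\phi]/\lambda$. ∎

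**Lemma 2.** *For each $0<\lambda\le1/2$ there are distributions $\tilde p,\tilde q$ on $\mathcal S\cup\{\bot\}$, with $0<\tilde p\le p$ and $0<\tilde q\le q$ on $\mathcal S$, such that*

$$\tilde p(\bot)=\tilde q(\bot)\le 2g(\lambda),\qquad \mathrm{KL}(\tilde p\|\tilde q)\le 8\lambda g(\lambda).$$

*Proof.* Let $b=\min\{p,q\}=\nu(1-|u|)$, and put

$$a_0=\min\{(p-q)_+,\,4\lambda b\},\qquad a_1=\min\{(q-p)_+,\,4\lambda b\}.$$

Where $|u|\le\lambda$, we have $b\ge\nu/2$ and hence $|p-q|=2\nu|u|\le4\lambda b$. So truncation occurs only where $|u|>\lambda$, and each of $a_0,a_1$ has total mass at least $\mathrm{TV}-2g(\lambda)$.

Scale down the heavier of $a_0,a_1$ until their masses agree. Set $\tilde p=b+a_0$ and $\tilde q=b+a_1$ on $\mathcal S$, and put the remaining mass on $\bot$. Since $\sum b=1-\mathrm{TV}$, the first claim follows.

Bounding KL divergence by $\chi^2$-divergence gives

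$$\mathrm{KL}(\tilde p\|\tilde q)\le\sum_{\mathcal S}\frac{\min\{2\nu|u|,\,4\lambda b\}^2}{b}.$$

A summand is at most $8\nu u^2$ where $|u|\le\lambda$, and at most $8\lambda\nu|u|$ elsewhere. ∎

## 4 Voting Schedules

Our protocols group signals into *votes*. This section decides when an agent may cast a vote, and it involves no probability. Every message carries everything its sender knows.

**Definition 2.** A *voting schedule* tells each agent at the start of each iteration, using what that agent knows, whether to cast a vote in its observe step. Let $\mathcal Q$ be a family of subsets of $\mathcal V$, and let $k>0$. The schedule has *parameters* $(J,\mathcal Q,k)$ if every crash-free execution satisfies the following.

- **(V1)** There are $S_1,\dots,S_J\in\mathcal Q$ such that each agent $i$ casts at least $|\{j:i\in S_j\}|$ votes.
- **(V2)** When an agent finishes, it knows all but at most $k$ of the votes cast in the entire execution.

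We say that $v$ *reaches* $w$ in iterations $s,\dots,t$ if there are agents $v=v_{s-1},v_s,\dots,v_t=w$ with $v_{r-1}\in\mathcal R_{v_r}[r]\cup\{v_r\}$ for $s\le r\le t$. In that case $w$ learns everything that $v$ knew when it transmitted in iteration $s$. The *core* of an interval of iterations is the set of agents that reach every agent in that interval.

**Lemma 3.** *Under Condition 1, the core of any $\Delta$ consecutive iterations contains a closed set, where $\Delta=n^2$. On a complete graph we may take $\Delta=3$.*

The proof uses standard arguments [5, 8] and is given in Appendix A.

**Proposition 1.** *Under Condition 1, for each $J\ge1$ there is a voting schedule with $2\Delta J$ iterations and parameters $(J,\mathcal Q,n-\gamma+1)$, where $\mathcal Q$ is the family of closed sets.*

*Proof.* Divide the iterations into $J$ phases, each with two halves of length $\Delta$. Votes are cast only in the first iteration of a phase, and everyone votes in phase 1. Agent $v$ votes in phase $j+1$ if and only if every agent that reached $v$ in the second half of phase $j$ knew, at the midpoint of that phase, all votes cast so far by $v$. Agent $v$ can check this.

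Let $S_j$ be a closed set in the core of the first half of phase $j$. Each member of $S_j$ votes in phase $j+1$ if $j<J$. Together with the votes of phase 1, this gives (V1).

Suppose $v$ votes in phase $j+1$, and take $w$ in the core of the second half of phase $j$. Since $w$ reached $v$, it knew all earlier votes of $v$ at the midpoint. Since $w$ reached everyone, everyone learns those votes. Thus only the last vote of an agent can remain unknown. All votes of the members of $S_J$ become known, so at most $n-\gamma$ votes are missing. ∎

On a bounded-degree graph, phases of this kind last $\Omega(\log n)$ iterations. We now remove this loss on expanders.

**Condition 2:** $G$ is undirected and $d$-regular, all adjacency eigenvalues other than the top one have absolute value at most $\sigma$, and $2\sigma\le f\le d/64$ with $f\ge1$.

Non-bipartite Ramanujan graphs of sufficiently large constant degree satisfy Condition 2 with a constant $f$. Under this condition, write

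$$\alpha=f/d,\qquad D=\lceil\log_4 n\rceil,\qquad \Gamma(A)=\{v:|\mathcal I_v\cap A|\ge d/4\}.$$

**Lemma 4.** *Under Condition 2:*

1. *If $|A|\le n/8$, then $|\Gamma(A)|\le|A|/2$.*
2. *In any $D$ consecutive iterations, each agent is reached by all but at most $2\alpha n$ agents.*
3. *Every set of fewer than $\alpha n/4$ agents is disjoint from some closed set.*

The proof is given in Appendix B.

**Proposition 2.** *Under Condition 2, for each $J\ge1$ there is a voting schedule with $J+D$ iterations and parameters $(J,\mathcal Q,8\alpha n)$, where $\mathcal Q$ consists of the sets of size at least $(1-8\alpha)n$.*

*Proof.* We define acknowledgment levels. An agent has *level 0* for a vote once it knows the vote. It has *level $j\ge1$* once it has received messages from at least $d/4$ distinct neighbors, each of which had level $j-1$ for that vote when sending.

Voting takes place only in iterations $1,\dots,J$. An agent that has cast $a-1$ votes casts vote number $a$ if and only if, for every $j\ge1$ with $a-2j\ge1$, it has level $j$ for its own vote number $a-2j$.

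*Proof of (V1).* Define sets backward in time. Let $U_{J+D+1}=\mathcal V$. Let $U_t$ consist of the agents $v$ that have at least $d/2$ neighbors $w\in U_{t+1}$ with $v\in\mathcal R_w[t]$.

If $v\notin U_t$, then either at least $d/4$ neighbors miss $v$ in iteration $t$, or $v\in\Gamma(\mathcal V\setminus U_{t+1})$. Only $fn$ messages are missed in an iteration, so at most $4\alpha n$ agents are of the first kind. Since $8\alpha\le1/8$, Lemma 4(1) and backward induction give

$$|\mathcal V\setminus U_t|\le 8\alpha n .$$

Next, suppose that $v\in U_t$ knows a vote when it transmits in iteration $t$, and that $t+2j\le J$. We claim that $v$ has level $j$ for this vote when it transmits in iteration $t+2j$, and already at the start of that iteration if $j\ge1$.

The case $j=0$ is trivial. For $j\ge1$, at least $d/2$ neighbors in $U_{t+1}$ know the vote in iteration $t+1$. By induction, they have level $j-1$ when they transmit in iteration $t+2j-1$. Agent $v$ receives at least $d/2-f\ge d/4$ of these messages, which proves the claim.

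Now let $t_1<t_2<\cdots$ be the iterations $t\le J$ with $v\in U_t$. We show by induction that $v$ casts vote $a$ no later than iteration $t_a$. Vote $a-2j$ is known to $v$ when it transmits in iteration $t_{a-2j}$, and $t_{a-2j}+2j\le t_a$. By the claim, $v$ has every required level at the start of iteration $t_a$. So it casts vote $a$ then, unless it has already done so. Thus (V1) holds with $S_t=U_t$.

*Proof of (V2).* Fix an agent $i$, and call a vote *hidden* if $i$ does not know it on finishing. Let $Z_0$ be the set of agents that do not reach $i$ in the last $D$ iterations, and let $Z_j=\Gamma(Z_{j-1})$. By Lemma 4, $|Z_j|\le2^{-j}\cdot2\alpha n$.

An agent that knows a hidden vote by the end of iteration $J$ lies in $Z_0$. By induction, an agent that has level $j$ for a hidden vote by then lies in $Z_j$.

Suppose $v$ casts $a$ votes, of which $b$ are hidden. These are its last $b$ votes, since messages carry full histories. For each $j\ge0$ with $2j<b$, vote $a-2j$ is hidden, and $v$ has level $j$ for it because it cast vote $a$. Hence $v$ lies in at least $b/2$ of the sets $Z_j$. The number of hidden votes is therefore at most $2\sum_j|Z_j|\le8\alpha n$. ∎

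## 5 Detectability with Finitely Many Signals

The identifiability assumption of [20] says that every closed set contains an agent with $p_i\ne q_i$. The two theorems below are quantitative counterparts, stated in terms of total resistance.

**Theorem 1.** *Suppose a voting schedule with $R$ iterations has parameters $(J,\mathcal Q,k)$, and*

$$\sum_{i\in S}r_i(T,J,L/k)\ge220k\qquad\text{for every }S\in\mathcal Q .$$

*Then some $(T,R)$-protocol has error at most $\delta$. In this protocol, an agent draws at most $\lceil T/J\rceil$ signals per iteration.*

*Proof.* Let $\omega=L/k$ and $r_i=r_i(T,J,\omega)$. Choose $\lambda_i\ge\omega$ attaining the maximum in Definition 1. Write $g_i=g_i(\lambda_i)$ and $\rho_i=\min\{\lambda_i,1\}$, so that $r_i=\min\{Tg_i,J\rho_i\}$. Let $Y_i$ be the score of Lemma 1 for $\lambda_i$.

To cast a vote, agent $i$ draws signals and adds their scores, starting from zero. It stops as soon as one of the following holds:

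- the sum has absolute value at least 1, in which case the vote is *large*;
- the vote contains $\lceil T/J\rceil$ signals;
- the agent has used all $T$ of its signals.

The value of the vote is the sum, which has absolute value less than 3. At the end, an agent outputs $\theta_1$ if and only if the votes it knows have a positive total.

By symmetry, assume that $\theta_1$ is true. Let agent $i$ draw $N_i$ signals and cast $K_i$ large votes. Let $\Sigma$ be the total of all scores, and put

$$X=\sum_iN_ig_i,\qquad W=\sum_iK_i\rho_i .$$

By (V2), all outputs are correct if $\Sigma>3k$. We prove three inequalities that together imply this.

*Step 1.* Let $a_i=|\{j:i\in S_j\}|\le J$, with $S_j$ as in (V1). If $N_i<T$, every vote of $i$ is large or contains at least $T/J$ signals. Hence $a_i/J\le N_i/T+K_i/J$, and this also holds when $N_i=T$. Therefore

$$220k\le\frac1J\sum_{j=1}^J\sum_{i\in S_j}r_i=\sum_i\frac{a_i}{J}\,r_i\le X+W. \tag{6}$$

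*Step 2.* List all signals in the order in which they are drawn, and regard $X$ and $\Sigma$ as running totals. There are at most $nT$ signals. The agent that draws the next signal is determined before its value is seen.

We use $e^x\le1+x+x^2$ for $|x|\le1$. Since $|\omega Y_i/4|\le1/2$ and $\lambda_i\ge\omega$, Lemma 1 gives

$$\mathbb E\,e^{-\omega Y_i/4}\le1-\frac{\omega g_i}{4}+\frac{\omega^2g_i}{8\lambda_i}\le e^{-\omega g_i/8}.$$

So $\exp(\omega X/8-\omega\Sigma/4)$ is a supermartingale starting at 1. Note that $\log(2/\delta)\le4L/3=4\omega k/3$. By Markov's inequality, with probability at least $1-\delta/2$ the final values satisfy

$$\Sigma\ge X/2-6k. \tag{7}$$

*Step 3.* Put $c_i=\frac12\sqrt{\omega\rho_i}$ if $\omega\le1$, and $c_i=\omega/2$ otherwise. In both cases,

$$|c_iY_i|\le1,\qquad c_i\tanh c_i\le\frac\omega2,\qquad \frac{2c_i^2}{\lambda_i}\le\frac\omega2,\qquad \log\cosh c_i\ge\frac{\omega\rho_i}{10}.$$

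The last bound uses $\log\cosh c\ge\frac25\min\{c^2,c/2\}$ for $c\ge0$.

Whenever agent $i$ draws a signal, the current sum $s$ of its vote satisfies $|s|<1$. Thus

$$
\frac{\mathbb E\cosh(c_i(s+Y_i))}{\cosh(c_is)}
\le1+c_i\tanh(c_is)\,\mathbb EY_i+c_i^2\,\mathbb EY_i^2\le e^{\omega g_i}.
$$

It follows that $e^{-\omega X}\prod\cosh(c_is)$ is a supermartingale starting at 1. Here the product runs over all votes begun so far, with $i$ the owner and $s$ the current sum. Its final value is at least $\exp(\omega W/10-\omega X)$. So, with probability at least $1-\delta/2$,

$$W\le10X+14k. \tag{8}$$

Inequalities (6) and (8) give $X>18k$, and then (7) gives $\Sigma>3k$. ∎

The next theorem applies to every directed graph and every protocol.

**Theorem 2.** *Let $\kappa>0$ be such that every set of fewer than $\kappa$ agents is disjoint from some closed set. If a $(T,R)$-protocol has error at most $\delta$, then every $F\subseteq\mathcal V$ with $|F|<\kappa$ satisfies*

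$$\sum_{i\notin F}r_i(T,R,L/\kappa)\ge\frac{\kappa-|F|}{32}.$$

*Proof.* Let $\omega=L/\kappa$ and $r_i=r_i(T,R,\omega)$. Suppose the inequality fails for $F$. Then

$$\sum_{i\notin F}r_i<\frac{\kappa-|F|}{32},\qquad \omega\sum_{i\notin F}r_i<\frac L{32}. \tag{9}$$

We use schedulers with two stages. The first stage runs the iterations in lockstep. In each iteration, the active agents perform their observe steps in index order, and the scheduler may *freeze* an agent before it transmits. The remaining active agents transmit. Each of them then receives the required number of messages from its lowest-numbered transmitting neighbors, or becomes *blocked* if there are too few. Frozen and blocked agents stay inactive for the rest of the first stage. In the second stage, everyone runs to completion, so all delays are finite.

Let $Z$ be the set of frozen agents. If $|Z|<\kappa$, some closed set avoids $Z$. Its members are never blocked, and they output during the first stage.

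Let $E$ be the event that some agent outputs $\theta_0$ during the first stage. Let $\mathbb P_0,\mathbb P_1$ refer to the two hypotheses, each with its own scheduler. Then

$$\mathbb P_1(E)\le\delta,\qquad \mathbb P_0(E)\ge1-\delta-\mathbb P_0(|Z|\ge\kappa). \tag{10}$$

Both schedulers freeze $F'=F\cup\{i:r_i\ge1/2\}$ at the outset. By (9), $|F'|<\kappa$.

**Case 1: $\omega>1/2$.** Nobody else is frozen. For $i\notin F'$, taking $\lambda=\omega$ in Definition 1 shows that $Tg_i(\omega)\le r_i$. By (4), $TH_i^2\le2\omega r_i$.

The first stage is determined by the protocol's coins and by $T$ signals of each agent outside $F'$. Since $H_i^2\le1/2$, the Hellinger affinity between the two laws of these data is

$$\prod_{i\notin F'}(1-H_i^2)^T\ge\exp\Big(-2\sum_{i\notin F'}TH_i^2\Big)\ge\delta^{1/8}.$$

By Cauchy–Schwarz and (10), the same affinity is at most

$$\sqrt{\mathbb P_1(E)}+\sqrt{\mathbb P_0(E^c)}\le2\sqrt\delta\le\delta^{1/6}.$$

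This is a contradiction.

**Case 2: $\omega\le1/2$.** Split the agents outside $F'$ into two types.

- Agent $i$ has *type I* if $Tg_i(\omega)\le R\omega$. Set $\lambda_i=\omega$. Then $Tg_i(\lambda_i)\le r_i$.
- Otherwise it has *type II*. By continuity, some $\lambda_i>\omega$ satisfies $Tg_i(\lambda_i)=R\lambda_i$. Since $r_i<1/2<R$, this common value is at most $r_i$. In particular, $\lambda_i<1/2$.

Write $g_i=g_i(\lambda_i)$, and take $\tilde p_i,\tilde q_i$ from Lemma 2 for $\lambda_i$. The scheduler for $\theta_0$ uses two rules.

1. When agent $i$ draws a signal $x$, freeze it with probability $1-\tilde p_i(x)/p_i(x)$.
2. When a type II agent completes an observe step with signals $x_1,\dots,x_s$, let it continue with probability $\min\{1,\prod_j\tilde q_i(x_j)/\tilde p_i(x_j)\}$, and freeze it otherwise.

The scheduler for $\theta_1$ exchanges the roles of $p$ and $q$.

The *word* of an observe step is its sequence of signals, where a signal that triggers rule 1 is replaced by $\bot$ and ends the word. The *record* of the step is its word, with one exception: if a type II agent is frozen in the step, the record is the single symbol $*$. The protocol's coins and the records determine all messages and outputs of the first stage.

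Consider one observe step of agent $i$, and condition on the protocol's coins and all earlier records. The agent's stopping rule is then fixed. The word consists of independent draws from $\tilde p_i$ under $\mathbb P_0$, or from $\tilde q_i$ under $\mathbb P_1$, stopped by the same rule. Call these two laws $\mathsf P$ and $\mathsf Q$, and let $\tau$ be the expected length under $\mathsf P$. Wald's identity and Lemma 2 give

$$\mathsf P(\text{the word ends in }\bot)\le2g_i\tau,\qquad \mathrm{KL}(\mathsf P\|\mathsf Q)\le8\lambda_ig_i\tau. \tag{11}$$

For each agent, the $\mathbb P_0$-expectation of the sum of $\tau$ over its observe steps is at most $T$.

*Few agents are frozen.* By (11), a type I agent is frozen with $\mathbb P_0$-probability at most $2Tg_i\le2r_i$. For a type II agent, Pinsker's inequality bounds the conditional probability of being frozen in one step by

$$2g_i\tau+\mathrm{TV}(\mathsf P,\mathsf Q)\le2g_i\tau+2\sqrt{\lambda_ig_i\tau}\le3g_i\tau+\lambda_i .$$

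Summing over at most $R$ steps gives $3Tg_i+R\lambda_i\le4r_i$. Finally, each agent in $F'\setminus F$ has $1\le2r_i$. Hence $\mathbb E_0|Z\setminus F|\le4\sum_{i\notin F}r_i$. By (9) and Markov's inequality, $\mathbb P_0(|Z|\ge\kappa)\le1/8$. So $\mathbb P_0(E)\ge3/4$.

*The records carry little information.* In a step of a type II agent, a complete word $w$ without $\bot$ is recorded with probability $\min\{\mathsf P(w),\mathsf Q(w)\}$ under both hypotheses. The symbol $*$ takes the remaining probability. Such steps therefore contribute no divergence. By the chain rule, (11) and (9), the KL divergence between the two laws of the coins and records is at most

$$\sum_{i\text{ of type I}}8\omega Tg_i\le8\omega\sum_{i\notin F}r_i<\frac L4 .$$

On the other hand, $E$ is determined by the coins and records. By data processing, the divergence is at least

$$\mathbb P_0(E)\log\frac1{\mathbb P_1(E)}-\log2\ge\frac34L-\frac13L>\frac L4 .$$

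This contradiction completes the proof. ∎

## 6 The Optimal Number of Signals

We write $\asymp$ for equality up to universal constant factors.

**Theorem 3.** *Suppose all agents have the same signal laws $p\ne q$, and one of the following holds.*

- *(a) $G$ is complete, $1\le f<n/2$, $\alpha=f/n$ and $R\ge1$.*
- *(b) $G$ satisfies Condition 2, $\alpha=f/d$ and $R\ge\max\{2D,110\}$.*

*Let $T^*$ be the least $T$ for which some $(T,R)$-protocol has error at most $\delta$. Then*

$$T^*\asymp1+\frac{\alpha}{g(\lambda^*)},\qquad\text{where }\ \lambda^*=\frac\alpha R+\frac{\log(1/\delta)}{\alpha n}.$$

*Proof. Lower bound.* Theorem 2 applies with $\kappa=\alpha n/4$ and $F=\emptyset$. This is immediate in case (a), and it follows from Lemma 4(3) in case (b). So there is a $\lambda\ge4L/(\alpha n)$ with

$$R\lambda\ge\alpha/128,\qquad Tg(\lambda)\ge\alpha/128 .$$

Then $\lambda^*\le129\lambda$, and (3) gives $Tg(\lambda^*)\ge\alpha/(128\cdot129)$. Since $T$ is an integer, also $T\ge1$.

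*Upper bound.* Let $C=12\cdot3520$. Suppose there is a voting schedule with at most $R$ iterations and parameters $(J,\mathcal Q,8\alpha n)$ such that

$$J\ge R/12,\qquad J\ge3520\alpha,\qquad |S|\ge n/2\ \text{ for all }S\in\mathcal Q. \tag{12}$$

By Theorem 1, it suffices to have $r(T,J,L/(8\alpha n))\ge3520\alpha$. Take $\lambda=C\lambda^*$ in Definition 1. Then $J\lambda\ge3520\alpha$, and $Tg(\lambda)\ge Tg(\lambda^*)/C$ by (3). Thus $T=\lceil3520\,C\alpha/g(\lambda^*)\rceil$ suffices.

In case (b), Proposition 2 with $J=R-D$ satisfies (12), because $J\ge R/2\ge55$ and $\alpha\le1/64$. In case (a) with $R\ge C$, Proposition 1 with $J=\lfloor R/6\rfloor$ does so, because $f+1\le8\alpha n$.

It remains to treat case (a) with $R<C$. By (3), replacing $R$ by 1 changes the claimed bound by at most a constant factor, so assume $R=1$. If $\alpha\le1/3520$, let everyone vote once. This schedule has parameters $(1,\{\mathcal V\},8\alpha n)$ and satisfies (12).

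If $\alpha>1/3520$, each agent runs a likelihood ratio test on $T$ of its own signals and broadcasts the verdict. It then outputs the majority of the $n-f>n/2$ verdicts it holds. The verdicts are independent, and each is wrong with probability at most $(1-H^2)^T$. An error requires at least $n/4$ wrong verdicts, which has probability at most $2^ne^{-TH^2n/4}$. So $TH^2\ge3+4L/n$ suffices. This is within the claimed bound, since (4) gives $\alpha/g(\lambda^*)\ge(\alpha^2+L/n)/(2H^2)$. ∎

For the binary signals of Section 1, $|u|\equiv\varepsilon$ and $1/g(\lambda)=\max\{\lambda/\varepsilon^2,1/\varepsilon\}$. Substituting $\lambda^*$ gives (1).

In [20], an agent uses one signal per iteration. The optimal learning time under this restriction also follows.

**Corollary 1.** *Suppose identically informed agents may draw at most one signal per iteration. On the complete networks of Theorem 3(a), the least number of iterations that allows error at most $\delta$ is*

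$$R^*\asymp1+\frac{\alpha}{g(L/(\alpha n))}.$$

*Under Condition 2, the same lower bound holds, and the upper bound holds with an additional $D$ iterations.*

*Proof.* Such a protocol is an $(R,R)$-protocol. The lower bound in Theorem 3 used no restriction on $R$, and $g(\lambda^*)\le g(L/(\alpha n))$. This gives the lower bound.

For the upper bound, apply Theorem 1 with $T=J$, $k=8\alpha n$ and $\omega=L/k$, using Proposition 1 or 2. In Definition 1, take $\lambda=\omega$ if $g(\omega)\le\omega$. Otherwise take $\lambda=\mathrm{TV}(p,q)$, which exceeds $\omega$. In both cases (5) gives

$$r(J,J,\omega)\ge\tfrac34Jg(\omega)\ge\tfrac34Jg(L/(\alpha n)).$$

This reaches $3520\alpha$ for some $J$ of the claimed order. ∎

For the binary signals of Section 1, this reads $R^*\asymp1+L/(n\varepsilon^2)+\alpha/\varepsilon$.

**Corollary 2.** *Let $G$ be complete with $n>2f$, and allow the agents to have different signal laws. Put*

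$$\Psi_j(T,R)=\min_{|F|=j}\ \sum_{i\notin F}r_i\big(T,R,L/(f+1)\big).$$

*If a $(T,R)$-protocol has error at most $\delta$, then $\Psi_j(T,R)\ge(f+1-j)/32$ for all $0\le j\le f$. If $\Psi_f(T,R)\ge220(f+1)$, then some $(T,6R)$-protocol has error at most $\delta$.*

*Proof.* Apply Theorem 2 with $\kappa=f+1$, and Theorem 1 with Proposition 1 and $J=R$. ∎

These two conditions agree up to constant factors in $T$, $R$ and $f$. Indeed, (3) gives $r_i(T,R,2\omega)\ge r_i(T,R,\omega)/2$. So the necessary condition for $2f$ faults implies $\Psi_f(T,R)\ge(f+1)/64$. Multiplying both $T$ and $R$ by a constant multiplies $\Psi_f$ by that constant.

**Remark.** Under Condition 1 and the identifiability assumption of [20], Proposition 1 and Theorem 1 give error at most $\delta$ for all sufficiently large $T$ and $J$. Those two assumptions therefore suffice for detection against an adaptive scheduler on any directed graph. On general graphs, however, Theorems 1 and 2 need not match, and we do not determine the optimal trade-off there.

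# Appendices

## A Proof of Lemma 3

First let $G$ be complete, and count each agent as hearing itself. In the second of the three iterations, every agent hears $n-f$ agents. So some agent $w$ is heard by at least $n-f>f$ agents. In the third iteration, every agent misses only $f$ agents and therefore hears one of these. Hence the $n-f$ agents that $w$ heard in the first iteration lie in the core, and they form a closed set.

Now let $G$ satisfy Condition 1, and number the iterations $1,\dots,n^2$. For each $t$, consider the graph with edges $j\to i$ for $j\in\mathcal R_i[t]$. Each of its source components is closed, so there is only one. Thus some agent $w_t$ has a path to every agent in this graph.

Some agent $w$ equals $w_t$ for at least $n-1$ of the $n(n-1)$ values $t>n$. Consider the set of agents reached by $w$ from iteration $n+1$ onward. It never shrinks, and it grows in each iteration with $w_t=w$ until it equals $\mathcal V$. So $w$ reaches everyone.

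Let $A_j$ be the set of agents that reach $w$ in iterations $n-j+1,\dots,n$, with $A_0=\{w\}$. These sets are nested, so $A_j=A_{j+1}$ for some $j<n$. Then $\mathcal R_v[n-j]\subseteq A_j$ for every $v\in A_j$, so $A_j$ is closed. It lies in the core. ∎

## B Proof of Lemma 4

Apply the adjacency matrix to $\mathbf 1_A-(|A|/n)\mathbf 1$. This gives the standard estimate

$$\sum_{v\in\mathcal V}\Big(|\mathcal I_v\cap A|-\frac{d|A|}{n}\Big)^2\le\sigma^2|A|. \tag{13}$$

*Part 1.* Each $v\in\Gamma(A)$ contributes at least $d^2/64$ to (13). Hence $|\Gamma(A)|\le64\sigma^2|A|/d^2\le|A|/2$.

*Part 2.* Fix an agent $i$. Let $A_j$ be the set of agents that reach $i$ in the last $j$ of the $D$ iterations, with $A_0=\{i\}$. These sets are nested, and each member of $A_j$ has at least $d-f$ neighbors in $A_{j+1}$.

If $|A_{j+1}|\le(1-2\alpha)n$, then (13) applied to $A_{j+1}$ gives $f^2|A_j|\le\sigma^2|A_{j+1}|$. Hence $|A_{j+1}|\ge4|A_j|$. So $|A_D|\le(1-2\alpha)n$ would imply $|A_D|\ge4^D\ge n$, which is impossible.

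*Part 3.* We use the edge count familiar from the study of contagious sets [10]. Suppose $Z$ meets every closed set and $z=|Z|<\alpha n/4$. Since $\mathcal V$ is closed, $z\ge1$.

If $Z\subseteq A\ne\mathcal V$, then $\mathcal V\setminus A$ is not closed. So some agent outside $A$ has more than $f$ neighbors in $A$. Starting from $Z$, add $z$ such agents one at a time. The resulting set $A$ has size $2z<\alpha n/2$ and spans more than $zf$ edges. Thus $\sum_{v\in A}|\mathcal I_v\cap A|>f|A|$.

However, (13) and Cauchy–Schwarz give the expander mixing bound [11]

$$\sum_{v\in A}|\mathcal I_v\cap A|\le\Big(\frac{d|A|}{n}+\sigma\Big)|A|<f|A|,$$

a contradiction. ∎
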